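# Localized Rounding in Submodular Multi-Task Covering: Disjoint Bases and Sensor Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to share a ground set among many submodular covering tasks at a loss that does not depend on the size of the instance. Călinescu, Chekuri and Vondrák showed that an integer polymatroid $f$ on $\mathcal N$ has $\Omega(k^*/\log f(\mathcal N))$ disjoint bases, where $k^*$ is the natural upper bound. We replace $\log f(\mathcal N)$ by $\log 2q$, where $q$ is the largest value of a single element, and find the bases in randomized polynomial time. This is optimal up to a constant factor. The proof regularizes a Hall-type condition by relative entropy around a reference distribution. The dual form of the regularized condition extends to every polymatroid, and submodularity prevents the resulting potential from having fractional local minima. As an application, we answer a question of Bollobás, Pritchard, Rothvoß and Scott: sensors with arbitrary battery lives, each watching at most $q$ targets, can be scheduled without preemption for an $\Omega(1/\log 2q)$ fraction of the obvious upper bound.

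## 1 Introduction

Submodular functions measure how much of a task a set of resources accomplishes, such as the number of targets watched by some sensors or the dimension spanned by some subspaces. In covering problems the task must be completed. We are given a *polymatroid* $f$, that is, a normalized, monotone, integer-valued submodular function on a ground set $\mathcal N$. A set $\mathcal S$ is a *base* if $f(\mathcal S)=f(\mathcal N)$. The basic problem is

$$\min_{\mathcal S\subseteq\mathcal N}|\mathcal S|\quad\text{s.t. } f(\mathcal S)=f(\mathcal N).$$

The greedy algorithm solves it within a factor $1+\ln q$, where $q:=\max_a f(\{a\})$ [2]. This guarantee is *local*: it depends on what one element can do, and not on the size of the task.

When each resource can be used only once, we arrive at the *packing formulation*

$$\max\ t\quad\text{s.t. }\mathcal S_1,\dots,\mathcal S_t\text{ are pairwise disjoint bases}.\tag{1}$$

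The best known ratio for (1) is $(1+o(1))\ln f(\mathcal N)$ [3, 4]. It grows with the instance even if $q$ is constant. Yet matroids, where $q=1$, admit an exact solution [5], and coverage functions admit the ratio $(1+o(1))\ln q$ [6, 7]. This leaves the question of whether $O(\log 2q)$ is possible for every polymatroid. The proof for coverage functions uses the Lovász Local Lemma, which needs bad events with limited dependence. A general polymatroid supplies no such events.

In the *scheduling formulation*, each element also has a battery life and must run in one uninterrupted interval. We want the running elements to form a base for as long as possible. Here the question was open even for coverage functions. The authors of [7] lose a factor linear in $q$ and ask whether their logarithmic bound for (1) has an analogue.

### 1.1 Contribution

We treat both formulations as cases of one selection problem. Let $\mathcal G$ be a partition of $\mathcal N$ into *groups*, each listing the possible uses of one resource:

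$$\text{find a base }\mathcal S\quad\text{s.t. }|\mathcal S\cap g|\le1\ \text{ for all }g\in\mathcal G.\tag{2}$$

Suppose each group carries a reference distribution, so that $Q\ge0$ and $\sum_{a\in g}Q_a\le1$. Suppose also that

$$\sum_{a\in\mathcal N}Q_a\big(f(\mathcal S\cup\{a\})-f(\mathcal S)\big)\ \ge\ \kappa\,\big(f(\mathcal N)-f(\mathcal S)\big)\quad\text{for all }\mathcal S\subseteq\mathcal N.\tag{3}$$

Our main result is that (2) has a solution whenever $\kappa\ge C\log 2q$, for an absolute constant $C$ (Theorem 2). A solution can be found in randomized polynomial time (Theorem 3). This gives an $O(\log 2q)$-approximation for (1) on every polymatroid, even when each task has its own polymatroid (Corollary 1). With an additional argument for very short batteries, it also answers the question of [7] (Theorem 4).

### 1.2 Related Works and Significance

**Relative-entropy regularization.** Our potential resembles the objective of Kaya and Hashemi [1]. They replace a worst case by a minimum regularized by relative entropy around a reference distribution. Duality turns this minimum into a function of a sum of exponentials, in which submodularity survives. They use it to maximize a robust average of tasks. For a single target, our potential can be written in terms of such a minimum over the prices in a Hall-type condition, with regularization parameter about $\log q$.

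**Packing and scheduling covers.** Problem (1) was introduced in [3], where it is solved by random coloring. For coverage functions a loss of order $\log q$ is necessary, both for existence [7, Theorem 2] and for efficient approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ [6]. Our bounds therefore have the optimal order. For scheduling, a loss logarithmic in the instance size is known [8], as is a constant loss for translates of a convex polygon [9].

**Discrepancy theory.** Counting constraints against free variables goes back to Beck and Fiala [10]. Regularized maxima and convex reserves are used for rounding in [11, 12], and repeated halving with summable losses is used in [7]. Closest in method are the variational approaches to the Kadison–Singer problem of Ezeunala and Jiang [13] and of Kathuria [14]. From [14], which obtains a logarithmic dependence on the rank, we borrow two ideas: a fractional power tuned to the rank, and an alternative between a first-order step and negative curvature. Those works concern positive semidefinite matrices, whereas we have only a value oracle. We also use the exponential clocks of [15], a moment inequality from reliability theory [16], and descent along negative curvature as in [17].

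## 2 Preliminaries and Background

We write $n=|\mathcal N|$ and $\Delta_f(a\mid\mathcal S)=f(\mathcal S\cup\{a\})-f(\mathcal S)$, and assume $q\ge1$. *Contracting* a set $\mathcal T$ replaces $f$ by the polymatroid $\mathcal S\mapsto f(\mathcal S\cup\mathcal T)-f(\mathcal T)$. An element is *null* if all its marginals vanish.

**Definition 1 (Strength).** A vector $Q\in\mathbb R^{\mathcal N}_{\ge0}$ *has strength* $\kappa$ if (3) holds. We write $k^*(f)$ for the largest strength of the all-ones vector.

The indicator vector of a base has strength $1$. Hence $k^*(f)$ is an upper bound on the value of (1).

**Definition 2 (Expected deficit).** For $u\in\mathbb R_{\ge0}^{\mathcal N}$, let $\mathcal R(u)$ contain each $a$ independently with probability $1-e^{-u_a}$. We set
$$U(u):=\mathbb E[f(\mathcal N)-f(\mathcal R(u))],\qquad U_a:=-\partial_aU,\qquad U_{ab}:=\partial_a\partial_bU.$$

Every set function $\phi$ satisfies $\partial_a\mathbb E\,\phi(\mathcal R)=\mathbb E[\phi(\mathcal R\cup\{a\})-\phi(\mathcal R)]$. Therefore
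$$U_a=\mathbb E\,\Delta_f(a\mid\mathcal R),\qquad U_{ab}=\mathbb E[\Delta_f(a\mid\mathcal R)-\Delta_f(a\mid\mathcal R\cup\{b\})].$$
Monotonicity and submodularity then give

$$0\le U_{ab}\le\min\{U_a,U_b\},\qquad U_{aa}=U_a\le q.\tag{4}$$

The following standard tools are needed only in Section 6.

**Theorem 1.** *Consider finitely many independent random variables.*

**(i)** *[18, 19] Suppose each event of a finite family has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, some outcome avoids all the events. It can be found with polynomially many resamplings in expectation.*

**(ii)** *[20] Suppose a function of $m$ of the variables changes by at most $c$ when one variable changes. Then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(mc^2))$.*

## 3 Investigation of a Single Target

To motivate the potential, we first consider coverage. Give each group a price $y_g>0$. A target that is watched by the elements of $\mathcal T$ pays the lowest price $\min_{a\in\mathcal T}y_{g(a)}$, where $g(a)$ is the group of $a$. If the payments never total more than $\sum_gy_g$, Hall's theorem gives each target a group of its own. This condition wastes a factor $q$, since one element can serve $q$ targets.

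We regularize the minimum around positive reference weights $w$. With $P$ ranging over distributions on $\mathcal T$, the duality that also appears in [1] gives

$$G:=\min_{P}\Big\{\sum_{a\in\mathcal T}P_a\ln y_{g(a)}+\lambda\sum_{a\in\mathcal T}P_a\ln\frac{P_a}{w_a}\Big\}=-\lambda\ln\sum_{a\in\mathcal T}r_a,\qquad r_a:=w_a\,y_{g(a)}^{-1/\lambda}.$$

Let the target pay $\lambda!\,e^G$. For $\lambda\approx\log_2q$, doubling the weights divides the payment by about $q$, which is the factor we must recover. Moreover,

$$\lambda!\,e^{G}=\lambda\int_0^\infty\tau^{\lambda-1}e^{-\tau\sum_{a\in\mathcal T}r_a}\,d\tau .$$

The exponential in the integrand is the expected deficit $U(\tau r)$ of the target. In this form the payment makes sense for every polymatroid.

## 4 Relative-Entropy Regularization of Polymatroids

Fix $\lambda:=\max\{3,\lceil\log_2q\rceil\}$. For $r\in(0,\infty)^{\mathcal N}$, define

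$$F(r):=\lambda\int_0^\infty\tau^{\lambda-1}U\,d\tau,\qquad d_a:=r_a\int_0^\infty\tau^{\lambda}U_a\,d\tau,\qquad M_{ab}:=r_ar_b\int_0^\infty\tau^{\lambda+1}U_{ab}\,d\tau .$$

Here $U$ and its derivatives are evaluated at $\tau r$. They are finite sums of decaying exponentials in $\tau$, so we may differentiate under the integral and integrate by parts. The function $F$ is smooth, nonincreasing and homogeneous of degree $-\lambda$. In the variables $\theta_a=\ln r_a$,

$$\nabla_\theta F=-\lambda d,\qquad\nabla_\theta^2F=\lambda(M-\operatorname{diag}d).\tag{5}$$

Integration by parts gives $\sum_ad_a=F$ and, for $s\ge0$,

$$\sum_br_b\int_0^\infty\tau^{s+1}U_{ab}\,d\tau=(s+1)\int_0^\infty\tau^sU_a\,d\tau.\tag{6}$$

The next lemma takes the place of limited dependence.

**Lemma 1.** *The matrix $M$ is symmetric and satisfies*

**(i)** $0\le M_{ab}\le\sqrt{M_{aa}M_{bb}}$, $\ \sum_bM_{ab}=(\lambda+1)d_a$, *and* $M\preceq(\lambda+1)\operatorname{diag}d$;

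**(ii)** $\sum_{b:\,d_b>0}M_{ab}^2/d_b\le(\lambda+2)M_{aa}$;

**(iii)** $M_{aa}\le5\,(r_a^\lambda d_a)^{1/(\lambda+1)}\,d_a$.

*Proof.* **(i)** The first two claims follow from (4) and (6). They show that $(\lambda+1)\operatorname{diag}d-M$ is a graph Laplacian, which gives the third.

**(ii)** By Cauchy–Schwarz and $U_{ab}\le U_b$,
$$M_{ab}^2\le r_a^2r_b^2\int\tau^\lambda U_{ab}\int\tau^{\lambda+2}U_{ab}\le d_b\,r_a^2\,r_b\int\tau^{\lambda+2}U_{ab}.$$
Divide by $d_b$, sum over $b$, and use (6) with $s=\lambda+1$.

**(iii)** Put $h(\tau)=U_a(\tau r)$ and $I_s=\int_0^\infty\tau^sh$. The set $\mathcal R((\tau+\tau')r)$ is distributed as the union of independent sets $\mathcal R=\mathcal R(\tau r)$ and $\mathcal R'=\mathcal R(\tau'r)$. The minimum of two nonnegative integers is at most their product, so
$$\Delta_f(a\mid\mathcal R\cup\mathcal R')\le\Delta_f(a\mid\mathcal R)\,\Delta_f(a\mid\mathcal R').$$
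Hence $h(\tau+\tau')\le h(\tau)h(\tau')$. Multiplying by $(\tau\tau')^\lambda$ and integrating gives
$$I_{2\lambda+1}\le\frac{(2\lambda+1)!}{(\lambda!)^2}I_\lambda^2\le(2\lambda+1)4^\lambda I_\lambda^2\le5^{\lambda+1}I_\lambda^2 .$$
By Hölder's inequality,
$$I_{\lambda+1}\le I_\lambda^{\lambda/(\lambda+1)}I_{2\lambda+1}^{1/(\lambda+1)}\le5I_\lambda^{1+1/(\lambda+1)}.$$
Now substitute $d_a=r_aI_\lambda$ and $M_{aa}=r_a^2I_{\lambda+1}$. ∎

Strength will enter the rounding only through its starting value.

**Lemma 2.** *If a positive vector $Q$ has strength $\kappa>0$, then*
$$F(r)\le\frac{2q}{\kappa}\sum_aQ_a\Big(\frac{2\lambda Q_a}{\kappa r_a}\Big)^\lambda .$$

*Proof.* Taking expectations in (3) gives $\kappa U\le\sum_aQ_aU_a$. Split the integral for $a$ at $\tau_a=2\lambda Q_a/(\kappa r_a)$. Below $\tau_a$ use $U_a\le q$, and above it use $\tau^{\lambda-1}\le\tau^\lambda/\tau_a$. This yields
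$$\kappa F\le\sum_aQ_a\Big(q\tau_a^\lambda+\frac{\lambda d_a}{\tau_ar_a}\Big)=q\sum_aQ_a\tau_a^\lambda+\frac\kappa2F.\qquad∎$$

## 5 Rounding the Reference Distributions

We first normalize an instance of (2) with $\kappa>1$. Set $Q_a=0$ whenever $Q_a<1/n$. Since $\Delta_f(a\mid\mathcal S)\le f(\mathcal N)-f(\mathcal S)$, this lowers the strength by at most $1$. By (3) the support of $Q$ is still a base, so we delete all other elements and any empty groups.

Next, round each $Q_a$ down to a number $2^{-j_a}$ with integer $j_a\ge1$. Pad each group with $O(\log n)$ null elements having weights of this form, so that its total is exactly $1$. The new strength is at least $(\kappa-1)/2$. From now on $n$ and $\kappa$ refer to the new instance, in which every group has at least two elements.

We use the constants
$$\epsilon=\frac1{20000},\qquad\delta=\frac1{n^2},\qquad\gamma_j=2^{-j/4},\qquad p_j=\frac1{1-\gamma_j},\qquad\omega_0=\epsilon,\qquad\omega_j=2^{-p_j}\omega_{j-1}.$$
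Since $\sum_{j\ge1}(p_j-1)\le\gamma_1/(1-\gamma_1)^2<34$, we have

$$\beta2^{-j}\le\omega_j\le\epsilon2^{-j},\qquad\beta:=2^{-34}\epsilon.\tag{7}$$

Each group selects an element by a knockout tournament. An element is either *alive*, with a *level* $j_a\ge1$, or *retired*. Initially all elements are alive, at the levels defined above. A group with alive elements is *open*, and these elements always satisfy $\sum2^{-j_a}=1$. The other groups are *closed*.

By parity, the largest level $j$ in an open group $g$ occurs at least twice. Two elements of that level form the current *match*, which has a variable $x_g\in(0,1)$. We write $\gamma_g$ for $\gamma_j$. The weights $w_a$ are as follows.

- The two elements of the match have weights $\omega_{j-1}x_g^{p_j}$ and $\omega_{j-1}(1-x_g)^{p_j}$.
- Any other alive element has weight $\omega_{j_a}$.
- A retired element has weight $\epsilon\delta$.

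A match starts at $x_g=1/2$, where both weights equal $\omega_j$.

For prices $y\in(0,\infty)^{\mathcal G}$, let $H(x,y):=F(r)$ with $r_a=w_ay_{g(a)}^{-1/\lambda}$. This function is nondecreasing and homogeneous of degree one in $y$. We define

$$\mathcal L(x,y):=H(x,y)+\sum_{g\in\mathcal G}(2\sqrt{y_g}-y_g),\qquad\Phi(x):=\sup_y\mathcal L(x,y),$$
$$\Psi(x):=\Phi(x)+\sum_{g\text{ open}}x_g(1-x_g).$$

Finiteness of $\Phi$ is the regularized Hall condition that Algorithm 1 maintains.

> **Algorithm 1: Regularized Tournament**
>
> **Input:** A normalized instance $f,\mathcal G,Q$. **Output:** A solution $\mathcal S$ of (2).
>
> 1. Set $\mathcal S\leftarrow\emptyset$ and start a match in every group.
> 2. While some group is open:
>    - **(a)** Without increasing $\Psi$, move $x$ until some open $g$ has $\min\{x_g,1-x_g\}\le\delta$.
>    - **(b)** Retire the lighter element of that match, and lower the level of the winner by one.
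>    - **(c)** If the winner has reached level $0$, add it to $\mathcal S$, contract it in $f$, and retire it. Otherwise start a new match in $g$.
> 3. Return $\mathcal S$ without the padding elements.

Steps (b) and (c) never increase $H$. Indeed, (b) raises the two weights to $\epsilon\delta$ and $\omega_{j-1}$. Contraction does not increase the deficit, and it makes the winner null, so that its weight no longer matters.

To analyze step (a), we differentiate $\mathcal L$ twice at $s=0$ along the line with coordinates $x_g+s\xi_g$ and $y_g(1-\lambda s\zeta_g)$. For $a\in g$, put $z_a=\zeta_g$ and $v_a=\xi_g\,\partial_{x_g}\ln w_a$, with $v_a=0$ outside the matches. Then
$$\theta_a'=v_a+z_a,\qquad\theta_a''=-(1-\gamma_g)v_a^2+\lambda z_a^2 .$$
Using (5), we obtain

$$\frac{\mathcal L''}{\lambda}=B(\xi,\zeta)-2\sum_g\zeta_g\sum_{a\in g}d_av_a-\frac\lambda2\sum_g\sqrt{y_g}\,\zeta_g^2,\tag{8}$$

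where
$$B(\xi,\zeta):=(v+z)^\top M(v+z)-(\lambda+1)\sum_ad_az_a^2-\sum_{g\text{ open}}\gamma_g\sum_{a\in g}d_av_a^2 .$$
By Lemma 1(i), $B(0,\zeta)\le0$. Thus $H$ is concave in $y$, and $\nabla_y^2\mathcal L$ is negative definite.

**Lemma 3.** *Suppose $\Phi(x)<\infty$. Then*

**(i)** $H(x,y)\le(1-1/\Phi(x))\sum_gy_g$ *for all $y$;*

**(ii)** $\mathcal L(x,\cdot)$ *has a unique maximizer, at which $y_g\ge1$, $\sum_{a\in g}d_a\le y_g$ and $\Phi(x)=\sum_g\sqrt{y_g}$;*

**(iii)** $\Phi$ *is finite and smooth near $x$.*

*Proof.* **(i)** Maximize $\mathcal L(x,sy)$ over $s>0$. Finiteness forces $H<\sum_gy_g$, and then
$$\Phi(x)\ge\frac{(\sum_g\sqrt{y_g})^2}{\sum_gy_g-H}\ge\frac{\sum_gy_g}{\sum_gy_g-H}.$$

**(ii)** Raising a coordinate $y_g<1$ to $1$ increases $\mathcal L$. By (i), $\mathcal L\to-\infty$ as $\|y\|\to\infty$. So a maximizer exists and has $y_g\ge1$, and it is unique by strict concavity. Stationarity reads $\sum_{a\in g}d_a=y_g-\sqrt{y_g}$. Summing over $g$ and using $\sum_ad_a=H$ gives the formula for $\Phi$.

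**(iii)** By the implicit function theorem, the critical point continues smoothly to nearby $x$. By concavity it remains the global maximizer. ∎

The next lemma is the core of the argument.

**Lemma 4.** *Suppose some group is open, $\Phi(x)<\infty$ and $\|\nabla\Psi(x)\|\le1$. Then $\nabla^2\Psi(x)$ has an eigenvalue at most $-1$.*

*Proof.* We work at the maximizer $y$. The envelope formulas give
$$\xi_g\,\partial_g\Phi=-\lambda\sum_{a\in g}d_av_a,\qquad\xi^\top\nabla^2\Phi\,\xi=\max_\zeta\mathcal L''.$$
We have $y_g\ge1$ and $|\partial_g\Phi|\le2$. Completing the square in each $\zeta_g$ shows that the last two terms of (8) total at most $8\|\xi\|^2/\lambda^3$. Since $\lambda\ge3$,
$$\xi^\top\nabla^2\Psi\,\xi\le\lambda\sup_\zeta B(\xi,\zeta)-\|\xi\|^2 .$$
It therefore suffices to find $\xi\ne0$ with $B(\xi,\zeta)\le0$ for all $\zeta$.

*Step 1: the normalized matrix is small.* If $d_a=0$, then row $a$ of $M$ vanishes, and we omit that coordinate. Let $K_{ab}=M_{ab}/\sqrt{d_ad_b}$. By Lemma 1,
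$$K\preceq(\lambda+1)I,\qquad\sum_bK_{ab}^2\le(\lambda+2)K_{aa},\qquad K_{aa}\le5\,w_a^{\lambda/(\lambda+1)}\Big(\frac{d_a}{y_{g(a)}}\Big)^{1/(\lambda+1)}.$$
By (7), every group has total weight at most $\epsilon+n\epsilon\delta\le2\epsilon$. Lemma 3(ii) and Hölder's inequality give
$$K_{aa}\le5\sqrt{w_a},\qquad\sum_{a\in g}K_{aa}\le5\Big(\sum_{a\in g}w_a\Big)^{1/2}.$$

Let $\sigma:=5\sqrt{2\epsilon}=1/20$, and let $\nu\ge1$ be the number of open groups. Each open group contributes at most $\sigma$ to $\operatorname{tr}K$. The closed groups together contribute at most $5n\sqrt{\epsilon\delta}\le\sigma$. Hence

$$\|K\|_F^2\le(\lambda+2)\operatorname{tr}K\le2(\lambda+2)\sigma\nu.\tag{9}$$

An element in a match of level $j$ has $w_a\le2\epsilon2^{-j}$, and therefore $K_{aa}\le\sigma\gamma_j^2$.

*Step 2: the available directions.* For an open group $g$, consider the vector $(\sqrt{d_a}\,\partial_{x_g}\ln w_a)_a$. If it is zero, the coordinate direction $\xi$ of $g$ has $B(\xi,\zeta)=B(0,\zeta)\le0$, and we are done. Otherwise let $b_g$ be its normalization.

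The vectors $b_g$ are orthonormal, and each has at most two nonzero entries. Step 1 and the bound $K_{ab}\le\sqrt{K_{aa}K_{bb}}$ give
$$b_g^\top Kb_g\le2\sigma\gamma_g^2,\qquad\|Kb_g\|^2\le2(\lambda+2)\sigma\gamma_g^2 .$$
Let $V$ have columns $\gamma_g^{-1/2}b_g$, and put $A=V^\top KV$. Then

$$\operatorname{tr}A\le2\sigma\nu,\qquad\|KV\|_F^2\le2(\lambda+2)\sigma\nu,\qquad\|A\|_F^2\le\sum_g\frac{\|Kb_g\|^2}{\gamma_g^2}\le2(\lambda+2)\sigma\nu.\tag{10}$$

The last bound uses $2/(\gamma_g\gamma_{g'})\le\gamma_g^{-2}+\gamma_{g'}^{-2}$ and Bessel's inequality.

An invertible diagonal rescaling $\xi\mapsto\alpha$ gives $(\sqrt{d_a}v_a)_a=V\alpha$. The vectors $\bar z=(\sqrt{d_a}z_a)_a$ form a subspace $Z$. In these variables,
$$B=\alpha^\top A\alpha-\|\alpha\|^2+2\bar z^\top KV\alpha-\bar z^\top\big((\lambda+1)I-K\big)\bar z .$$

*Step 3: counting dimensions.* Consider the compression of $K$ to $Z$. Let $Z^+$ be the span of its eigenvectors with eigenvalue above $(\lambda+1)/2$. By (9),
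$$m:=\dim Z^+\le\frac{8(\lambda+2)\sigma\nu}{(\lambda+1)^2}.$$
The subspace $W=\{\alpha:KV\alpha\perp Z^+\}$ has codimension at most $m$ in $\mathbb R^\nu$.

Take $\alpha\in W$, and let $z^-$ be the component of $\bar z$ orthogonal to $Z^+$. The last two terms of $B$ total at most $2\|z^-\|\|KV\alpha\|-\frac{\lambda+1}2\|z^-\|^2$. Consequently,

$$\sup_\zeta B\le\alpha^\top A\alpha+\frac2{\lambda+1}\|KV\alpha\|^2-\|\alpha\|^2.\tag{11}$$

The trace of $A$ on $W$ is at most $\operatorname{tr}A+\sqrt m\,\|A\|_F$. By (10) and $\lambda\ge3$, the quadratic form in (11) has trace on $W$ at most
$$\operatorname{tr}A+\sqrt m\,\|A\|_F+\frac{2\|KV\|_F^2}{\lambda+1}+m-\nu\ \le\ (2+5+5+2.5)\,\sigma\nu-\nu\ <\ 0 .$$
So the form is negative at some $\alpha\in W$, which gives the required $\xi$. ∎

We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be a polymatroid with $f(\{a\})\le q$ for all $a$, and let $\mathcal G$ partition its ground set. Suppose $Q\ge0$ has total at most $1$ on each group and has strength $C\log2q$. Then some base contains at most one element of each group.*

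*Proof.* Choose $C$ so that $\kappa\ge4\lambda/\beta$ after normalization. Initially $w_a\ge\beta Q_a$ by (7). Lemma 2 and $2^\lambda\ge q$ give
$$H\le\frac{2q}\kappa\Big(\frac{2\lambda}{\beta\kappa}\Big)^\lambda\sum_gy_g\le\frac12\sum_gy_g .$$
Thus initially $\Phi\le2|\mathcal G|\le n$.

Implement step (a) by minimizing $\Psi$ over the box $\delta\le x_g\le1-\delta$. The function $\Phi$ is a supremum of continuous functions, so $\Psi$ is lower semicontinuous and attains a finite minimum. By Lemmas 3(iii) and 4, the minimizer lies on the boundary, as step (a) requires. Each iteration retires an element, so the algorithm ends, with $\Phi$ still finite.

At the end every weight equals $\epsilon\delta$, and Lemma 3(i) gives $F(w)\le|\mathcal G|\le n$. Suppose $\mathcal S$ is not a base. The contracted polymatroid then has $f(\mathcal N)\ge1$, so
$$U(\tau w)\ge\Pr[\mathcal R(\tau w)=\emptyset]=e^{-\tau\epsilon/n}.$$
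This gives $F(w)\ge\lambda!\,(n/\epsilon)^\lambda>n$, a contradiction. ∎

Because Lemma 4 is quantitative, exact minimization can be replaced by small steps.

**Theorem 3.** *Under the hypotheses of Theorem 2, a randomized algorithm finds such a base with probability at least $1/2$, using $\operatorname{poly}(n)$ value queries and arithmetic operations.*

*Proof.* Suppose first that $q\ge n$. Draw one element from each group according to $Q$. Given any set $\mathcal T$, the expected gain from adding $\mathcal R(Q)\cap g$ is at most $\sum_{a\in g}Q_a\Delta_f(a\mid\mathcal T)$, which is the expected gain from the single draw. Exchanging the groups one at a time shows that our expected deficit is at most $U(Q)$. By (3), $\frac d{d\tau}U(\tau Q)\le-\kappa U(\tau Q)$. Hence $U(Q)\le e^{-\kappa}nq\le1/2$, and Markov's inequality applies.

Now let $q<n$, so that $4^\lambda=O(n^2)$. We run Algorithm 1. There are at most $n$ matches, and starting one adds $1/4$ to $\Psi$. Hence $0\le\Psi\le2n$ throughout. Consider a current point $x$ with all coordinates in $(\delta,1-\delta)$.

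*Smoothness.* The first three derivatives of $\ln w_a$ are polynomially bounded on $[\delta/2,1-\delta/2]$. Changing every $\ln w_a$ by at most $s$ changes $H$ by a factor at most $e^{\lambda s}$. By Lemma 3(i), we therefore have $H\le(1-\frac1{4n})\sum_gy_g$ on a ball of inverse-polynomial radius around $x$. On this ball $\Phi\le2n^2$, so the maximizer lies in $[1,4n^4]^{\mathcal G}$.

All $\theta$-derivatives of $F$ of order at most three are $O(\lambda^3F)$. For the first two orders this follows from (5) and Lemma 1(i). At order three the only new term is $\lambda r_ar_br_c\int\tau^{\lambda+2}\partial_cU_{ab}$. By symmetry we may assume that $r_a$ is the largest of the three rates. The formula for $U_{ab}$ gives $|\partial_cU_{ab}|\le U_a$. Applying (6) twice, and keeping only its diagonal term, gives
$$r_a^3\int\tau^{\lambda+2}U_a\le(\lambda+2)(\lambda+1)d_a .$$

It follows that $\mathcal L$ has polynomially bounded derivatives up to order three on the product of the ball and $[\frac12,8n^4]^{\mathcal G}$. There we also have $\nabla_y^2\mathcal L\preceq-\frac12(8n^4)^{-3/2}I$. The maximizer has derivative $-\mathcal L_{yy}^{-1}\mathcal L_{yx}$, and $\nabla^2\Phi=\mathcal L_{xx}-\mathcal L_{xy}\mathcal L_{yy}^{-1}\mathcal L_{yx}$. So $\nabla^2\Psi$ has polynomially bounded norm and Lipschitz constant on the ball.

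*Evaluation.* Let each $a$ arrive at an independent exponential time of rate $r_a$. Let $T_i$ be the first time at which the arrived set has value at least $i$. Then $F(r)=\mathbb E\sum_{i=1}^{f(\mathcal N)}T_i^\lambda$, and one sample of this sum costs $n$ queries.

Monotonicity gives $\Pr[T_i>\tau+\tau']\le\Pr[T_i>\tau]\Pr[T_i>\tau']$. Integrating against $(\tau\tau')^{\lambda-1}$ yields $\mathbb ET_i^{2\lambda}\le\binom{2\lambda}\lambda(\mathbb ET_i^\lambda)^2$. By Minkowski's inequality, a sample has second moment at most $4^\lambda F^2$.

Averaging samples therefore evaluates $\mathcal L$ on the above domain in polynomial time, with any inverse-polynomial error and failure probability. The maximization over $y$ is strongly concave with polynomial condition number. Projected gradient ascent with finite differences thus evaluates $\Psi$ to any inverse-polynomial accuracy.

*Descent.* By finite differences, estimate $\nabla\Psi$ and $\nabla^2\Psi$ within $1/8$ in norm. If the estimated gradient has norm at least $1/2$, its negative is a descent direction with slope at most $-3/8$.

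Otherwise Lemma 4 applies, and the estimated Hessian provides a unit vector $\xi$ with $\xi^\top\nabla^2\Psi\,\xi\le-3/4$. For a small inverse-polynomial $s$, one of the points $x\pm s\xi$ lowers $\Psi$ by at least $s^2/4$. We evaluate both within $s^2/16$ and take the better one.

In either case a step of inverse-polynomial length lowers $\Psi$ by an inverse-polynomial amount. The total available decrease is at most $2n$, so there are polynomially many steps. A union bound over the estimates completes the proof. ∎

We now return to the packing formulation.

**Corollary 1.** *Let $f_1,\dots,f_t$ be nonzero polymatroids on $\mathcal N$ with singleton values at most $q$. If*
$$\sum_{i=1}^t\frac1{k^*(f_i)}\le\frac1{C\log2q},$$
*then there are pairwise disjoint sets $\mathcal S_i$ with $f_i(\mathcal S_i)=f_i(\mathcal N)$. In particular, every nonzero polymatroid has $\lfloor k^*(f)/(C\log2q)\rfloor$ disjoint bases, and (1) has a randomized polynomial-time $O(\log2q)$-approximation.*

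*Proof.* Take the ground set $\mathcal N\times[t]$ with groups $\{a\}\times[t]$, and the polymatroid $\mathcal S\mapsto\sum_if_i(\{a:(a,i)\in\mathcal S\})$. The vector $Q_{(a,i)}=C\log(2q)/k^*(f_i)$ satisfies the hypotheses of Theorem 2.

For (1), the algorithm need not know $k^*$. It runs Theorem 3 with $Q\equiv1/t$ for each $t\le n$, stops each run at its time bound, and keeps the largest valid packing. The single base $\mathcal N$ is always available. ∎

## 6 Application to Sensor Scheduling

Let each sensor $a\in\mathcal N$ have a duration $\ell_a>0$. A *schedule* assigns it one interval of that length. The schedule has *lifetime* $T$ if the running sensors form a base at every time in $[0,T)$.

Let $L$ be the largest strength of the vector $\ell$. Integrating over time shows that no lifetime exceeds $L$. For a coverage function, $L$ is the minimum, over targets, of the total duration of the sensors watching the target. In that case [7] obtains lifetime $\Omega(L/q)$.

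**Theorem 4.** *Schedules with the following lifetimes exist and can be found in randomized polynomial time:*

**(i)** $\Omega(L/\log(2q\rho))$ *for every polymatroid, where $\rho=\max_a\ell_a/\min_a\ell_a$;*

**(ii)** $\Omega(L/\log2q)$ *for an explicitly given coverage function, whatever the durations.*

*Proof.* Scale time so that $L$ is a large constant times the logarithm in question. We seek lifetime $1$. Keep the sensors with $\ell_a\ge1$ running throughout and contract them, which preserves (3). Discard those with $\ell_a<1/n$, and round the other durations down to powers of two. As in Section 5, the remaining sensors form a base and the strength is at least $(L-1)/2$.

**(i)** Cut $[0,1)$ into at most $2n$ equal slots, each as long as the shortest duration, and regard each slot as a task. The group of sensor $a$ consists of the $1/\ell_a$ dyadic intervals of length $\ell_a$, each with reference probability $\ell_a$.

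The value of a selection is the sum, over slots, of $f$ evaluated on the running sensors. This is a polymatroid with singleton values at most $2q\rho$. Each slot lies in exactly one interval of each group, so the reference vector has strength $(L-1)/2$. Theorems 2 and 3 apply.

**(ii)** Call a sensor *short* if $\ell_a\le(100q)^{-4}$, and *long* otherwise. Consider the targets that receive at least half of their total duration from long sensors. Part (i), with $\rho\le(100q)^4$, covers them using long sensors only.

For any other target $i$, list its short sensors by decreasing duration. Let $\mathcal A_i$ be the smallest prefix with total duration at least $2\ln4q$. Let $\mathcal B_i$ be the smallest following block with total duration at least $1$. Together they have total duration at most $6q$.

Let the short sensors choose independently as follows. With probability $1/2$, a sensor runs on a uniformly random dyadic interval of its length. With probability $1/(2q)$ for each target it watches, it is reserved for that target. Otherwise it is idle. Define
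$$X_i:=(\text{time in }[0,1)\text{ during which no sensor of }\mathcal A_i\text{ runs})-(\text{duration in }\mathcal B_i\text{ reserved for }i).$$
Then
$$\mathbb EX_i\le\prod_{a\in\mathcal A_i}\Big(1-\frac{\ell_a}2\Big)-\frac1{2q}\le-\frac1{4q}.$$

We fix the choices one duration $\ell$ at a time. Put $s=\ell^{-1/4}\ge100q$. The new conditional expectation of $X_i$ depends on at most $6q/\ell$ of the current choices, and each changes it by at most $\ell$. By Theorem 1(ii), it exceeds its previous value by $1/s$ with probability at most $e^{-s^2/(3q)}\le e^{-33s}$.

Each such event shares variables with at most $6q^2s^4\le s^6$ events, so Theorem 1(i) avoids them all. The conditional expectations can be computed slot by slot. Over all durations, the total increase is at most
$$\frac1{100q\,(1-2^{-1/4})}<\frac1{4q}.$$
We thus obtain $X_i\le0$ for every $i$.

The time left uncovered by $\mathcal A_i$ is a union of dyadic intervals of length $\min_{a\in\mathcal A_i}\ell_a$. The sensors of $\mathcal B_i$ reserved for $i$ are no longer than this, and their total duration suffices because $X_i\le0$. Their lengths are powers of two, so placing them in decreasing order fills these intervals without waste. No sensor is reserved twice, and the schedule is complete. ∎

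Unit durations give (1), so the lower bound of [7] shows that part (ii) has the optimal order.

## 7 Conclusion

We regularized a Hall-type condition by relative entropy and showed that its dual form defines a potential for every polymatroid. Submodularity and integrality limit the number of directions in which the prices can respond strongly, so the reference distributions can always be rounded further. This gave the optimal order $\log 2q$ for packing polymatroid bases, and for scheduling sensors with arbitrary batteries under a coverage objective.

Two questions remain. Our constant $C$ is large, and we do not obtain the leading constant $1$ known for coverage functions [7] and for the bound in terms of $f(\mathcal N)$ [3]. We also do not know whether the dependence on $\rho$ in Theorem 4(i) can be removed for general polymatroids.
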